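\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rcv}{R^2_{\mathit{cv}}}
\newcommand{\Rm}[1]{R^2_{\mathit{means}}(#1)}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{A note on the significance of cross-validated $R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that on pure noise the leave-one-out squared error of a learner beats the best
$N$-means clustering of the responses with probability at most $1/N$, for every learner,
distribution and sample size. We also show that this threshold is asymptotically optimal for
every distribution with finite variance. For Gaussian responses, the critical value of
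cross-validated $R^2$ that holds the $5\%$ level for all learners is $0.994$, however large
the sample.
\end{abstract}

\section{Background}

Predictive models are often reported with a single score, the $R^2$ obtained by leave-one-out
cross-validation (LOOCV). Given points $(x_1,y_1),\dots,(x_n,y_n)$, let $\hat y_i$ be the
prediction made for $y_i$ while it is held out. Let $\bar y$ be the mean of all responses and
$\bar y_i$ the mean with $y_i$ removed. Write
\[
  A=\sum_i (y_i-\hat y_i)^2,\qquad B=\sum_i (y_i-\bar y)^2,\qquad C=\sum_i (y_i-\bar y_i)^2 .
\]
\v{Z}liobait\.e and Tatti~\cite{ZT} proposed the score $\Rcv=1-A/C$, which gives zero to the
naive predictor $\bar y_i$. They proved that $C=\frac{n^2}{(n-1)^2}B$ on every dataset.

This settles where the zero of the scale lies. We ask how far above zero a score has to be
before it shows that the features are related to the response. Like the identity for $C$, the
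answer should hold for any learner, any distribution and any $n$. It should also be computable
by a reader who has the responses and the score but cannot rerun the learner.

Existing methods need more than this. Permutation tests~\cite{OG} refit the learner many times.
Normal approximations for cross-validation assume that the learner is stable~\cite{AZ,BBJM}, and
the standard errors available for out-of-sample $R^2$ are approximate~\cite{HWM}. Without
stability, a learner that computes the parity of the labels can mislead LOOCV
completely~\cite{KR}.

The closest results for arbitrary learners concern the deviation of cross-validation from the
true risk. Nachum et al.~\cite{NUW} study its minimax mean square. Du et al.~\cite{Du} and
Pintelas~\cite{Pin} find sharp bounds on how far the mean square can exceed its naive value, and
for LOOCV the factor is $n$. Du et al.\ also give two tests that are valid for every learner. One
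is asymptotic, with a fixed number of large folds. The other is exact, but trains each model on
earlier folds only. Neither applies to a leave-one-out score, and we know of no earlier
distribution-free critical value for $\Rcv$ that holds for all learners.

\section{A critical value for $\Rcv$}

Throughout, the $n\ge2$ points are independent and identically distributed, and the responses
are real. A \emph{learner} is any measurable rule
\[
  \hat y_i=f_i\bigl(x_i,\,(x_j,y_j)_{j\ne i},\,\xi\bigr),\qquad i=1,\dots,n,
\]
where the random seed $\xi$ is independent of the data. Besides LOOCV, this covers out-of-bag
predictions and $k$-fold cross-validation with folds chosen without looking at the responses.

Our baseline is a clustering of the responses. For an integer $N\ge1$ we define
\[
  W_N=\min_{c_1,\dots,c_N}\ \sum_{i=1}^n\ \min_j\,(y_i-c_j)^2 .
\]
This is the $N$-means cost, which can be computed exactly by dynamic programming~\cite{Fisher}.
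It decreases from $W_1=B$ to $W_n=0$. For $s=N+\theta$ with $0\le\theta<1$, we set
$W_s=(1-\theta)W_N+\theta W_{N+1}$. On the scale of $\Rcv$ the baseline is
\[
  \Rm{s}=1-\frac{W_s}{C}=1-\Bigl(\frac{n-1}{n}\Bigr)^2\,\frac{W_s}{B}.
\]

We show that if the features are independent of the response, then for every $s\ge1$,
\begin{equation}\label{eq:main}
  \Prob\bigl(\Rcv>\Rm{s}\bigr)\le\frac1s .
\end{equation}
The event is read as $A<W_s$, so it does not occur when all responses are equal. No moment
condition is needed. As a consequence, one obtains a $p$-value by counting how many clusters it
takes to match the learner:
\begin{equation}\label{eq:pvalue}
  p\text{-value}=1/\hat N,\qquad\text{where}\quad \hat N=\min\{s\ge1: W_s\le A\}.
\end{equation}

Next, let the responses have a distribution $\mu$ with variance $0<\sigma^2<\infty$. As $n$
grows, $\Rm{N}$ converges almost surely to
\[
  \kappa_N=1-\frac{D_N}{\sigma^2},\qquad\text{where}\quad
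  D_N=\inf_{c_1,\dots,c_N}\int\min_j\,(v-c_j)^2\,d\mu(v).
\]
We show that for $N\ge2$ and any $t<\kappa_N$, some learner achieves $\Rcv>t$ on pure noise with
limiting probability strictly above $1/N$. Thus \emph{$\kappa_N$ is exactly the asymptotic
critical value at level $1/N$}. It cannot be lowered even if $\mu$ is known.
Table~\ref{tab:crit} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
level $1/N$ & $1/2$ & $1/3$ & $0.2$ & $0.1$ & $0.05$\\
\hline
Gaussian responses & 0.6366 & 0.8098 & 0.9201 & 0.9771 & 0.9938\\
uniform responses  & 0.7500 & 0.8889 & 0.9600 & 0.9900 & 0.9975\\
\hline
\end{tabular}
\caption{The critical value $\kappa_N$. The Gaussian row uses the quantization errors tabulated
by Max~\cite{Max}. The uniform row is $1-1/N^2$.}
\label{tab:crit}
\end{table}

For example, the rule of thumb that a score above $0.5$ indicates a predictive model, criticized
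in~\cite{GT}, can be met by more than half of all large samples of Gaussian noise. If the best of
$M$ learners is reported, the union bound turns $1/N$ into $M/N$, and we show that this is sharp
too. In particular, there are $20$ fixed learners whose best score on Gaussian noise exceeds
$0.99$ with probability tending to one.

The learners behind these lower bounds are artificial. For a learner that is known to be stable,
or that can be refitted, a much smaller score may be significant. We also make no claim of
optimality at levels between the values $1/N$, or for cross-validation with larger folds.

Section~\ref{sec:valid} proves Eqs.~(\ref{eq:main}) and~(\ref{eq:pvalue}), and
Section~\ref{sec:sharp} proves the statements about $\kappa_N$.

\section{Why the test is valid}\label{sec:valid}

Distribution-free tests are usually justified by conditioning on the unordered sample. This
cannot work here, because the unordered responses and the training set together determine the
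held-out response (compare~\cite{APK}). Indeed, Eq.~(\ref{eq:main}) is false for exchangeable
data. If the responses are a random permutation of $1,\dots,n$, predicting the missing number
always gives $A=0$.

Instead, we fix the learner and pass to the distribution on which it succeeds most often. There,
success turns out to be independent of the value of a randomly chosen response. This is the
first-order condition familiar from Lagrangians of graphs and hypergraphs~\cite{MS,FR}. It allows
us to read the predictions as a fractional choice of $s$ cluster centres. On the line such a
choice can be rounded without loss by systematic sampling~\cite{Madow}, a standard fact that we
record first.

\begin{lemma}\label{lem:round}
Let $G$ be a distribution on the real line, and let $s=N+\theta$ with an integer $N\ge1$ and
$0\le\theta<1$. There is a random list $\Lambda$ of real numbers, of length $N+1$ with
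probability $\theta$ and of length $N$ otherwise, that meets every interval $J$ with probability
$\min\{1,sG(J)\}$.
\end{lemma}

\begin{proof}
Let $g$ be the quantile function of $G$, and let $U$ be uniform on $(0,1)$. List the values
$g(u/s)$ for $u\in(U+\Z)\cap(0,s)$. There are $N+1$ of them if $U<\theta$, and $N$ otherwise.
Since $g$ is monotone, the set of $u\in(0,s)$ with $g(u/s)\in J$ is an interval. Its length is
$sG(J)$, so $U+\Z$ meets it with the stated probability.
\end{proof}

The proof of Eq.~(\ref{eq:main}) also allows features that carry a bounded amount of information.
Let $Q_v$ be the conditional distribution of a feature given that the response is $v$.

\begin{proposition}\label{prop:valid}
Suppose that $Q_v\le L\tau$ for all $v$, where $\tau$ is a probability distribution and
$L\ge1$. Then, for every learner, every distribution of the responses, and all $n\ge2$ and
$s\ge1$,
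\[
  \Prob(A<W_s)\le\frac Ls \qquad\text{and}\qquad \Prob(\hat N\ge s)\le\frac Ls .
\]
\end{proposition}

Independence is the case $L=1$. In general, the logarithm of the smallest admissible $L$ is the
maximal leakage from the response to the feature~\cite{IWK}. The proposition says that
$\alpha\hat N$ is a lower confidence bound for this $L$ at level $1-\alpha$.

\begin{proof}
For $s>1$, the event $\hat N\ge s$ implies $A<W_{s'}$ for all $1\le s'<s$. So the second bound
follows from the first by letting $s'\uparrow s$, and it is trivial for $s=1$.

Let us write $\Ev$ for the event $A<W_s$. Keep the learner and the distributions $Q_v$ fixed.
Let $h(v_1,\dots,v_n)$ be the probability of $\Ev$ when the responses are $v_1,\dots,v_n$ and the
features are drawn independently from $Q_{v_1},\dots,Q_{v_n}$. If the responses have
distribution $\nu$, the probability of $\Ev$ is
\[
  F(\nu)=\int h\,d\nu^{n}.
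\]
Assume, for a contradiction, that $F(\mu)>L/s$ for some $\mu$.

Our first step is to replace $\mu$ by an extremal distribution. Let $\mu_m$ be the empirical
distribution of $m\ge n$ independent draws from $\mu$. Then $F(\mu_m)$ is an average of $h$ over
$m^n$ tuples of draws. Keeping only the tuples with distinct indices gives
\[
  \Ex F(\mu_m)\ge\frac{m(m-1)\cdots(m-n+1)}{m^n}\,F(\mu),
\]
which exceeds $L/s$ for large $m$. Hence $F>L/s$ for some distribution on a finite set $S$.
On the simplex of distributions on $S$, the function $F$ is a polynomial in the masses. Let
$\nu$ be a maximizer, delete from $S$ the points of mass zero, and put $p=F(\nu)>L/s$. From now
on the responses have distribution $\nu$.

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. All responses have the
same distribution, so $I$ remains uniform given $y_I=v$. Differentiating the polynomial gives
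\[
  \frac{\partial F}{\partial\nu(v)}=\sum_{i=1}^n\Prob(\Ev\mid y_i=v)=n\,\Prob(\Ev\mid y_I=v).
\]
These derivatives are equal for all $v\in S$, since otherwise moving a little mass from one point
to another would increase $F$. Their $\nu$-average is $np$. Therefore
\begin{equation}\label{eq:flat}
  \Prob(\Ev\mid y_I=v)=p\qquad\text{for all }v\in S .
\end{equation}

Our second step is to turn the predictions into centres. Let $x^*\sim\tau$ be independent of
everything else, and let $G$ be the distribution of
$f_I(x^*,(x_j,y_j)_{j\ne I},\xi)$. Given $y_i=v$, the feature $x_i$ has distribution
$Q_v\le L\tau$. It is independent of the other points and the seed, whose distribution is not
affected by the conditioning. Averaging over $i$, we obtain for every interval $J$
\[
  \Prob(\hat y_I\in J\mid y_I=v)\le L\,G(J).
\]
By Eq.~(\ref{eq:flat}), conditioning further on $\Ev$ increases this probability by a factor of
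at most $1/p$, and $L/p<s$. With $\Lambda$ from Lemma~\ref{lem:round}, this yields
\begin{equation}\label{eq:dom}
  \Prob(\hat y_I\in J\mid y_I=v,\ \Ev)\le\min\{1,sG(J)\}=\Prob(\Lambda\text{ meets }J).
\end{equation}
Apply Eq.~(\ref{eq:dom}) to $J=\{c:(v-c)^2\le t\}$, take complements, and integrate over
$t\ge0$. The result is
\begin{equation}\label{eq:phi}
  \Ex\bigl[(y_I-\hat y_I)^2\bigm| y_I=v,\ \Ev\bigr]\ \ge\ \phi(v),
  \qquad\text{where}\quad \phi(v)=\Ex\min_{c\in\Lambda}\,(v-c)^2 .
\end{equation}

Finally, each outcome of $\Lambda$ is a feasible choice of $N$ or $N+1$ centres, where
$s=N+\theta$. Hence every fixed dataset satisfies
\[
  \sum_{i=1}^n\phi(y_i)\ge(1-\theta)W_N+\theta W_{N+1}=W_s .
\]
Together with Eq.~(\ref{eq:phi}), and because $I$ is independent of the data and the seed, this
gives
\[
  \Ex[A\mid\Ev]=n\,\Ex\bigl[(y_I-\hat y_I)^2\bigm|\Ev\bigr]
  \ge n\,\Ex[\phi(y_I)\mid\Ev]
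  =\Ex\Bigl[\sum_{i=1}^n\phi(y_i)\Bigm|\Ev\Bigr]
  \ge\Ex[W_s\mid\Ev].
\]
But $A<W_s$ everywhere on $\Ev$, and $W_s$ is bounded because $S$ is finite. This is a
contradiction.
\end{proof}

The argument used the squared loss only through the fact that the sets $\{c:(v-c)^2\le t\}$ are
intervals. It therefore applies to absolute error, with $N$-medians in place of $N$-means. It
also applies to misclassification, with the classes coded as real numbers: \emph{on pure noise,
the leave-one-out accuracy of any classifier exceeds the combined sample frequency of the $N$
largest classes with probability at most $1/N$}.

Some condition on the loss is necessary. Let the responses be uniform on $\Z_7$, and charge $1$
if $y_i-\hat y_i\in\{0,1,3\}$ and $0$ otherwise. The rule $\hat y_i=-\sum_{j\ne i}y_j$ has total
loss zero with probability $4/7>1/2$. Yet any two translates of $\{0,1,3\}$ intersect, so the
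best two centres have positive loss once all seven values have appeared.

\section{Why the threshold cannot be lowered}\label{sec:sharp}

The modular sum used in hat guessing games~\cite{BHKL} shows that the constant in
Proposition~\ref{prop:valid} is right. For integers $L$ and $N$, let the responses be uniform on
$\{0,\dots,LN-1\}$ and let $x_i=\lfloor y_i/N\rfloor$. The hypothesis holds with $\tau$ uniform
on the $L$ feature values. Predict
\[
  \hat y_i=Nx_i+\Bigl(\Bigl(-\sum_{j\ne i}y_j\Bigr)\bmod N\Bigr).
\]
With probability $1/N$ the sum of all responses is divisible by $N$, and then every prediction
is exact. If also all $LN$ values occur, then $\hat N=LN$. So at $s=LN$ the bound
$\Prob(\hat N\ge s)\le L/s$ is attained up to a term that is exponentially small in $n$.

To rule out every threshold below $\kappa_N$, we need to handle an arbitrary $\mu$, and we need
a probability strictly above $1/N$. For the latter we perturb the modular sum, using a
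construction of Chung, F\"uredi, Graham and Seymour~\cite{CFGS} that Dong~\cite{Dong} extended to
larger alphabets.

Given a function $\chi\colon\Z_N^{d}\to\Z_N$, call a coordinate $b$ \emph{good at $z$} if $\chi$
takes all $N$ values when $z_b$ varies and the other coordinates of $z$ are held fixed. Note that
this property does not depend on $z_b$.

\begin{lemma}[after~\cite{CFGS,Dong}]\label{lem:chi}
For $N\ge2$ and $r\ge1$ there is a function $\chi\colon\Z_N^{r^2}\to\Z_N$ that does not take all
values equally often, and such that at every $z$ all but at most $r$ coordinates are good.
\end{lemma}

\begin{proof}
View $z$ as an $r\times r$ matrix, and let $|z|\in\Z_N$ be the sum of its entries. Let $T(z)=1$
if $z$ has a zero row and $T(z)=0$ otherwise. Put $\chi(z)=|z|+T(z)$.

If $b$ is not good at $z$, then $T$ is not constant as $z_b$ varies. So the rows not containing
$b$ are nonzero, and the other entries in the row of $b$ are zero. If $z$ has a zero row, then
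$b$ must lie in that row. Otherwise $b$ is the only nonzero entry of its row. In both cases there
are at most $r$ choices for $b$.

Let $\omega$ be a primitive $N$th root of unity. The sum of $\omega^{|z|}$ over all $z$ is zero.
The corresponding sum over the nonzero values of a single row is $-1$. Hence
\[
  \sum_z\omega^{\chi(z)}=(1-\omega)\sum_{z:\,T(z)=0}\omega^{|z|}=(1-\omega)(-1)^r\ne0 .
\]
The left side would vanish if all values were taken equally often.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $N\ge2$ be an integer and let $\varepsilon>0$. There are a number $\delta>0$, a feature
distribution and $N$ learners with the following property. For every response distribution $\mu$
with finite positive variance, and with features independent of the responses,
\[
  \liminf_{n\to\infty}\ \Prob\bigl(\text{one of the first $M$ learners has }
  \Rcv>\kappa_N-\varepsilon\bigr)\ \ge\ \frac MN+\delta
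\]
for $1\le M<N$. For $M=N$ the probability tends to one. The learners are deterministic, ignore
the order of the training points, and do not depend on $\mu$. Moreover, $\Rm{N}\to\kappa_N$
almost surely.
\end{proposition}

\begin{proof}
Choose $r$ with $(r+1)/(r^2+1)<\varepsilon$, and take $\chi$ from Lemma~\ref{lem:chi}. Let the
feature $x_i=(b_i,u_i)$ be uniform on $\{0,1,\dots,r^2\}\times\Z_N$. We call the points with
$b_i=b$ block $b$.

Let $c_j$, $j\in\Z_N$, be optimal $N$-means centres for the responses in block $0$, and let
$q(v)$ be the index of the centre nearest to $v$. Centres may repeat, and all ties are broken by
fixed measurable rules that ignore the order of the points. Define $z\in\Z_N^{r^2}$ by
\[
  z_b=\sum_{i:\,b_i=b}\bigl(q(y_i)+u_i\bigr),\qquad b=1,\dots,r^2 .
\]

We first describe one learner for each $a\in\Z_N$. Suppose that the held-out point $i$ lies in a
block $b\ne0$ and that block $0$ is not empty. From $x_i$ and the training set, the learner can
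compute the centres, every coordinate of $z$ except $z_b$, and the difference $z_b-q(y_i)$. It can
therefore check whether $b$ is good at $z$. If it is, there is exactly one $j\in\Z_N$ for which
$q(y_i)=j$ would give $\chi(z)=a$, and the learner predicts $c_j$. In all other cases it predicts
$\bar y_i$.

Consider the learner whose index is $a=\chi(z)$. In every good block it predicts the centre
nearest to the held-out response. It uses the naive predictor in the remaining blocks, of which
there are at most $r+1$, counting block $0$.

Next we compute its score. Write $D(\nu,c)=\int\min_j(v-c_j)^2\,d\nu(v)$. The distance to a set
is a $1$-Lipschitz function. So, for every choice of centres,
$|\sqrt{D(\nu,c)}-\sqrt{D(\mu,c)}|$ is at most the quadratic Wasserstein distance between $\nu$
and $\mu$, as in~\cite{Pollard}. The empirical distribution of the responses in each block, and
in the whole sample, converges to $\mu$ in this distance almost surely, because it converges
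weakly together with its second moment. The convergence of $\sqrt{D(\cdot,c)}$ is thus uniform in
$c$. It follows that, almost surely, $W_N/n\to D_N$, the centres from block $0$ satisfy
$D(\mu,c)\to D_N$, and the mean squared distance to these centres tends to $D_N$ in every block.

Since $y_i-\bar y_i=\frac n{n-1}(y_i-\bar y)$, the mean squared error of the naive predictor
tends to $\sigma^2$ in every block, and $C/n\to\sigma^2$. This proves $\Rm{N}\to\kappa_N$. Each
block holds a fraction of the points that tends to $1/(r^2+1)$. So the learner with index
$\chi(z)$ satisfies, almost surely,
\[
  \liminf_{n\to\infty}\Rcv\ \ge\ 1-\frac{D_N}{\sigma^2}-\frac{r+1}{r^2+1}\ >\ \kappa_N-\varepsilon .
\]
This proves the claim for $M=N$.

Finally, order the learners by decreasing size of $\chi^{-1}(a)$. These sizes are not all equal.
So for $M<N$ the first $M$ of them add up to more than $MN^{r^2-1}$, and hence to at least
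$MN^{r^2-1}+1$. With probability tending to one, no block is empty. On that event, given the
responses and the block labels, the terms $u_i$ make $z$ uniform on $\Z_N^{r^2}$. The probability
that $\chi(z)$ is the index of one of the first $M$ learners therefore has a limit of at least
$M/N+N^{-r^2}$. We may take $\delta=N^{-r^2}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AZ} M.~Austern and W.~Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

\bibitem{APK} G.~I. Austin, I.~Pe'er, and T.~Korem. Distributional bias compromises
leave-one-out cross-validation. arXiv:2406.01652, 2024.

\bibitem{BBJM} P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey. Cross-validation confidence
intervals for test error. arXiv:2007.12671, 2020.

\bibitem{BHKL} S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton. Hat guessing
games. \emph{SIAM J. Discrete Math.}, 22:592--605, 2008.

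\bibitem{CFGS} F.~R.~K. Chung, Z.~F\"uredi, R.~L. Graham, and P.~Seymour. On induced subgraphs
of the cube. \emph{J. Combin. Theory Ser. A}, 49:180--187, 1988.

\bibitem{Dong} D.~Dong. On induced subgraphs of the Hamming graph. arXiv:1912.01780, 2019.

\bibitem{Du} H.~Du, Z.~Liu, X.~Li, and B.~Guo. How wrong can the standard error of
cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels.
arXiv:2612.42377, 2026.

\bibitem{Fisher} W.~D. Fisher. On grouping for maximum homogeneity.
\emph{J. Amer. Statist. Assoc.}, 53:789--798, 1958.

\bibitem{FR} P.~Frankl and V.~R\"odl. Hypergraphs do not jump. \emph{Combinatorica},
4:149--159, 1984.

\bibitem{GT} A.~Golbraikh and A.~Tropsha. Beware of $q^2$! \emph{J. Mol. Graph. Model.},
20:269--276, 2002.

\bibitem{HWM} S.~Hawinkel, W.~Waegeman, and S.~Maere. The out-of-sample $R^2$: estimation and
inference. arXiv:2302.05131, 2023.

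\bibitem{IWK} I.~Issa, A.~B. Wagner, and S.~Kamath. An operational approach to information
leakage. \emph{IEEE Trans. Inform. Theory}, 66:1625--1657, 2020.

\bibitem{KR} M.~Kearns and D.~Ron. Algorithmic stability and sanity-check bounds for
leave-one-out cross-validation. \emph{Neural Comput.}, 11:1427--1453, 1999.

\bibitem{Madow} W.~G. Madow. On the theory of systematic sampling, II.
\emph{Ann. Math. Statist.}, 20:333--354, 1949.

\bibitem{Max} J.~Max. Quantizing for minimum distortion. \emph{IRE Trans. Inform. Theory},
6:7--12, 1960.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of
Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{NUW} I.~Nachum, R.~Urbanke, and T.~Weinberger. Minimax limits of $k$-fold
cross-validation via majority. arXiv:2605.25859, 2026.

\bibitem{OG} M.~Ojala and G.~C. Garriga. Permutation tests for studying classifier performance.
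\emph{J. Mach. Learn. Res.}, 11:1833--1863, 2010.

\bibitem{Pin} E.~Pintelas. The variance of cross-validation in the proportional regime: exact
laws and critical learners. arXiv:2612.41595, 2026.

\bibitem{Pollard} D.~Pollard. Quantization and the method of $k$-means.
\emph{IEEE Trans. Inform. Theory}, 28:199--205, 1982.

\bibitem{ZT} I.~\v{Z}liobait\.e and N.~Tatti. A note on adjusting $R^2$ for using with
cross-validation. arXiv:1605.01703, 2016.

\end{thebibliography}

\end{document}
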